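# Robust Quickest Change Detection in Multi-Stream Non-Stationary Processes: Attainable Delays With and Without Least Favorable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust quickest change detection (QCD) is considered for independent streams whose distributions are unknown, vary with time, and may depend on the change point. Hou, Bidkhori and Banerjee reduce the robust optimality of a CUSUM rule to its optimality under least favorable laws (LFLs). Here neither that optimality nor the existence of LFLs is assumed, only a uniform separation of the pre- and post-change classes. The attainable vectors of delays, with one entry for each possible set of affected streams, are described by a single series built from one-sided sequential tests. With LFLs, the description is accurate to an explicit additive constant at every false alarm level $\alpha$, for both Lorden's and Pollak's criteria. Without LFLs, the error is logarithmic in the delay if information grows at most polynomially. Asymptotic optimality for all affected sets at once is shown to be impossible in general, even for two Gaussian streams. Under the same growth condition, it becomes possible when the false alarm constraint is relaxed by a factor $1-o(1)$. The extra delay is then of order $\log\log(1/\alpha)$, and this order is sharp.

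## I. Introduction

A QCD procedure observes a process and should raise an alarm soon after its distribution changes, but rarely before. For independent and identically distributed (i.i.d.) data with known laws, the CUSUM rule [2] is exactly optimal for Lorden's criterion [3], [4]. Pollak's criterion [5] is the usual alternative. When the change affects an unknown subset of several i.i.d. streams, one rule comes within a bounded delay of the optimum for every subset [6]. When the laws are only known to lie in given classes, one can design the rule for a least favorable pair, if there is one [7].

Motivated by epidemic and aviation data, Hou, Bidkhori and Banerjee [1] combine these settings and let the classes depend on time and on the change point. Their main theorem is conditional. It requires LFLs with monotone likelihood ratios, and it assumes that their CUSUM rule is already optimal under those laws for every subset. They verify this last assumption to first order, when information accumulates at the same rate after every change point.

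This paper treats the same problem without these assumptions. The contributions are as follows.

1. For arbitrary separated classes, we give an algorithm and converse bounds for the whole vector of delays. They hold at every false alarm level (Section III).
2. When LFLs exist, we give an explicit family of CUSUM rules. Whatever delays any rule achieves under the LFLs, a member of this family achieves them robustly, up to an additive constant, for all subsets at once (Section IV).
3. We show that optimality uniformly over subsets, which is the goal in [1], may be unattainable by any rule. We find the sharp order of its cost under a slightly relaxed constraint (Section V).
4. We give an example without LFLs, and an example in which constant thresholds lose an arbitrarily large factor (Section VI).

### A. Related Works on QCD with Non-Stationary or Unknown Models

Lai [8] proved first-order optimality when there is a limiting information rate. Liang, Tartakovsky and Veeravalli [9] allow nonlinear growth of information. Huang, Lee and Xie [10] treat unknown parameters by prediction. Their lower bound assumes that the time needed to collect a given amount of information is asymptotically the same for all change points. We make no such assumption.

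Robust first-order results for classes that do not vary with time are in [11], [12]. The single-stream predecessor of [1] is [13]. Composite i.i.d. problems, with delays adapted to the true post-change law, are solved to first order in [14], [15]. Tajer [16] characterizes Pollak's i.i.d. problem through the largest mean time to false alarm compatible with a given delay. We state our results in the same form.

Several ingredients are borrowed. Starting a one-sided test at each time is Lorden's construction [3]. Thresholds that depend on the subset appear in [6], and time-varying thresholds are used in [17] for a different criterion. The scores in Definition III.1 are those of the Le Cam–Birgé theory of robust tests [18]. The proofs also use a Vitali-type covering and an induction in the style of the Lovász local lemma.

## II. The Multi-Stream QCD Model and an Earlier Result

Let $\Theta$ be a set of $M$ streams and $\mathcal B$ a known collection of nonempty subsets of $\Theta$. The observations $X_{\theta,n}$ are independent. If the change occurs at time $k$ in $B\in\mathcal B$, then

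$$
X_{\theta,n}\sim\begin{cases} g_{\theta,n,k}\in\mathcal P^{G,\theta}_{n,k}, & \theta\in B,\ n\ge k,\\ f_{\theta,n}\in\mathcal P^{F,\theta}_{n}, &\text{otherwise.}\end{cases}
$$

Only the classes are known. Let $\mathcal F$ and $\mathcal G$ be the sets of all selections $F=\{f_{\theta,n}\}$ and $G=\{g_{\theta,n,k}\}$ from them. As in [1], all densities of a given observation are equivalent. The sample spaces are arbitrary. We write $\mathsf P_k^{F,G,B}$ and $\mathsf P^F_\infty$ for the laws with and without a change.

A *rule* is a stopping time $\tau\ge1$ of the filtration $\mathscr F_n$ generated by the observations and by independent randomization variables drawn at times $1,\dots,n$. Its Lorden and Pollak delays are

$$
\begin{aligned}
\mathrm{WADD}^{F,G,B}(\tau)&=\sup_k\operatorname{ess\,sup}\mathsf E_k^{F,G,B}[(\tau-k+1)^+\mid\mathscr F_{k-1}],\\
\mathrm{CADD}^{F,G,B}(\tau)&=\sup_k\mathsf E_k^{F,G,B}[\tau-k+1\mid\tau\ge k].
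\end{aligned}
$$

The second supremum is over those $k$ with $\mathsf P^F_\infty(\tau\ge k)>0$. Let $\mathrm{WADD}_B$ and $\mathrm{CADD}_B$ be the suprema over $F$ and $G$. Then $\mathrm{CADD}_B\le\mathrm{WADD}_B$.

A rule is *feasible* if $\inf_F\mathsf E^F_\infty[\tau]\ge1/\alpha$. The problem posed in [1] is to attain

$$
V_B(\alpha)=\inf\{\mathrm{WADD}_B(\tau):\tau\text{ feasible}\}\tag{1}
$$

with one rule for all $B\in\mathcal B$.

For a pair $(\bar F,\bar G)\in\mathcal F\times\mathcal G$, put $\bar Z_{\theta,n,k}=\log(\bar g_{\theta,n,k}/\bar f_{\theta,n})(X_{\theta,n})$. The rule $\tau_{ms}$ of [1] stops when $\max_{k\le n}\max_B\sum_{\theta\in B}\sum_{i=k}^n\bar Z_{\theta,i,k}$ reaches a threshold, which may depend on $n$.

**Theorem II.1** ([1, Theorem IV.2]). *Suppose that:*

*(a) each $\bar f_{\theta,n}$ is stochastically largest, and each $\bar g_{\theta,n,k}$ stochastically smallest, in its class;*

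*(b) $\mathsf E^{\bar F}_\infty[\tau_{ms}]=1/\alpha$;*

*(c) the ratios $\bar g_{\theta,n,k}/\bar f_{\theta,n}$ are continuous and increasing.*

*If $\tau_{ms}$ is exactly or asymptotically optimal under $(\bar F,\bar G)$ for all $B$, then it is optimal for (1) in the same sense.*

Step (2b) of the proof in [1] treats the conditional delay as independent of $F$. This needs further justification, because streams outside $B$ follow $F$ after the change and enter the statistic. Nothing below relies on that step.

## III. Robust Multi-Stream QCD with Arbitrary Uncertainty Classes

### A. Separation and One-Sided Tests

Throughout, $a=(k,B)$ denotes a change point and a subset, and $b=|B|$.

**Definition III.1** (Separation). The classes are *$\kappa$-separated*, with $0<\kappa\le1$, if there are real functions $\xi_{\theta,n,k}$ and numbers $\rho_{\theta,n,k}\le1$ such that

$$
\int e^{\xi_{\theta,n,k}}f\le\rho_{\theta,n,k},\qquad\int e^{-\xi_{\theta,n,k}}g\le\rho_{\theta,n,k}\tag{2}
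$$

for all $f\in\mathcal P^{F,\theta}_n$ and $g\in\mathcal P^{G,\theta}_{n,k}$, and

$$
\prod_{\theta\in B}\prod_{n=j}^{j+t-1}\rho_{\theta,n,k}\le e^{b(1-\kappa t)},\qquad B\in\mathcal B,\ j\ge k,\ t\ge0.\tag{3}
$$

For example, suppose that for each $(\theta,n,k)$ some $[0,1]$-valued function has all its post-change means above all its pre-change means by at least $\delta$. Hoeffding's lemma then gives $\kappa=\delta^2/2$. The product in (3) is at most $1$, so it is also at most $e^{1-\kappa t}$. Define

$$
W^a_t=\sum_{\theta\in B}\sum_{n=k}^{k+t-1}\xi_{\theta,n,k}(X_{\theta,n}),\qquad t\ge0.
$$

**Definition III.2** (One-sided tests). A *test for $a$* is a stopping time $T\in\{0,1,\dots,\infty\}$ of the filtration $\mathscr G_t$ generated by $\{X_{\theta,n}:\theta\in B,\ k\le n<k+t\}$ and an independent random element. Its *length* is $\sup_G\mathsf E_k^{F,G,B}[T]$, which does not involve $F$. Its *level* is $\sup_F\mathsf P^F_\infty(T<\infty)$. For $d\ge0$, let

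$$
h_a(d)=\inf\{\text{level of }T:\ T\text{ has length at most }d\}.
$$

Let $h^F_a(d)$ be the same infimum with the level computed under the single law $F$, and let $\tilde h_a=h_a/\log(e/h_a)$.

These numbers lie in $(0,1]$. Indeed, a test of length $d$ stops within $2d$ steps with post-change probability at least $1/2$, and the densities are equivalent. For a vector $\mathbf d=(d_B)_{B\in\mathcal B}$ of nonnegative numbers, define

$$
\Gamma(\mathbf d)=\sum_{n=0}^\infty\exp\Big(-\sum_{k=1}^n\sum_{B\in\mathcal B}h_{k,B}(d_B)\Big).\tag{4}
$$

Define $\Gamma^F$ and $\tilde\Gamma$ likewise from $h^F$ and $\tilde h$. These functions are nondecreasing and may be infinite. A subscript $B$, as in $\Gamma_B$, means that $\mathcal B$ is replaced by $\{B\}$.

### B. Robust Algorithm

Set

$$
y=16+\log(M/\kappa^3),\qquad C=(y+4)/\kappa.\tag{5}
$$

For a test $T$ and a $\mathscr G_T$-measurable $Y\ge0$, define the extended test

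$$
T[Y]=\inf\{t\ge T:\ W^a_t\ge(W^a_T)^++Y\}.
$$

For each $a$, choose a test $T_a$ of length at most $d_B$ and level at most $2h_a(d_B)$, with its randomization drawn at time $k$. The algorithm is

$$
\tau_{rb}(\mathbf d)=\min_{a=(k,B)}\big(k-1+T_a[yb]\big).
$$

### C. Robust Optimality

Below, $\mathbf d+C$ means that $C$ is added to every coordinate.

**Theorem III.3.** *Suppose the classes are $\kappa$-separated. Then the following hold for every $\mathbf d$.*

1. *$\mathrm{WADD}_B(\tau_{rb}(\mathbf d))\le d_B+C$ for all $B$, and $\inf_F\mathsf E^F_\infty[\tau_{rb}(\mathbf d)]\ge\Gamma(\mathbf d)$.*
2. *If a rule satisfies $\mathrm{CADD}_B(\tau)\le d_B$ for all $B$, then $\inf_F\mathsf E^F_\infty[\tau]\le\tilde\Gamma(\mathbf d+C)$.*
3. *Fix $F\in\mathcal F$. If a rule satisfies $\sup_G\mathrm{CADD}^{F,G,B}(\tau)\le d_B$ for all $B$, then $\mathsf E^F_\infty[\tau]\le\Gamma^F(\mathbf d+C)$.*

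*Proof.* See Appendix B. ∎

We say that *information grows polynomially* if, for some $p\ge1$,

$$
\log(e/h_a(d))\le(2+d)^p\quad\text{for all }a\text{ and }d.\tag{6}
$$

This holds if some $F$ and $G$ have Kullback–Leibler divergences $D(g_{\theta,n,k}\|f_{\theta,n})$ bounded by a constant $I_+$. In that case Jensen's inequality and Wald's identity give $\log(1/h_a(d))\le MI_+d$.

**Corollary III.4.** *Let the classes be $\kappa$-separated, and let $\tau$ be any feasible rule with $\mathrm{CADD}_B(\tau)\le d_B$ for all $B$.*

1. *If the pre-change law is known, then $\tau_{rb}(\mathbf d+C)$ is feasible and has $\mathrm{WADD}_B\le d_B+2C$ for all $B$.*
2. *For arbitrary classes satisfying (6), put*
$$
d'_B=d_B+C+\kappa^{-1}\big(4+p\log(2+d_B+C)\big).
$$
*Then $\Gamma(\mathbf d')\ge1/\alpha$. Hence $\tau_{rb}(\mathbf d')$ is feasible and has $\mathrm{WADD}_B\le d'_B+C$ for all $B$.*

*Proof.* In the first case $\Gamma^F=\Gamma$. In the second, inequality (14) of Appendix A gives $h_a(d_B')\le\tilde h_a(d_B+C)$, so $\Gamma(\mathbf d')\ge\tilde\Gamma(\mathbf d+C)\ge1/\alpha$. ∎

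Inequality (14) also gives $\Gamma_B((4+z)/\kappa)\ge e^z$, so $V_B(\alpha)=O(\log(1/\alpha))$. Under (6), we conclude that

$$
V_B(\alpha)=\inf\{d:\Gamma_B(d)\ge1/\alpha\}+O(\log\log(1/\alpha)).
$$

### D. On Evaluating the Series

The first two inequalities in (7) below are the weak stochastic boundedness conditions of [11]. Here the pre-change member of the pair may depend on $k$.

**Lemma III.5.** *Suppose that for each $(\theta,n,k)$ there are $f^*\in\mathcal P^{F,\theta}_n$ and $g^*\in\mathcal P^{G,\theta}_{n,k}$ such that $Z=\log(g^*/f^*)$ and $I_{\theta,n,k}=D(g^*\|f^*)$ satisfy*

$$
\int e^Zf\le1,\qquad\int Zg\ge I_{\theta,n,k}\ge I_-,\qquad\int Z^2g\le v\tag{7}
$$

*for all $f$ and $g$ in these classes, where $I_->0$ and $v$ are constants. Put $\mathcal I_a(t)=\sum_{\theta\in B}\sum_{n=k}^{k+t-1}I_{\theta,n,k}$. Then, uniformly in $a$ and $d\ge1$,*

$$
\log(1/h_a(d))=\mathcal I_a(\lfloor d\rfloor)+O(\sqrt d).
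$$

*Proof.* See Appendix C. ∎

## IV. Robust Multi-Stream QCD with Least Favorable Laws

### A. Robust CUSUM Algorithm

We use the joint stochastic boundedness condition of [7]. It follows from conditions (a) and (c) of Theorem II.1, and it always holds when the laws are known.

**Definition IV.1.** A pair $(\bar F,\bar G)\in\mathcal F\times\mathcal G$ is a pair of *LFLs* if each $\bar Z_{\theta,n,k}$ is stochastically largest under $\bar f_{\theta,n}$ among the densities in $\mathcal P^{F,\theta}_n$, and stochastically smallest under $\bar g_{\theta,n,k}$ among those in $\mathcal P^{G,\theta}_{n,k}$.

With LFLs, (2) holds for $\xi=\bar Z/2$ and the Hellinger affinity $\rho=\int(\bar f\bar g)^{1/2}$. By the Cauchy–Schwarz inequality no smaller $\rho$ is possible, so we make this choice. Let

$$
S^a_t=2W^a_t,\qquad T_a(A)=\inf\{t\ge0:S^a_t\ge A\},\qquad m_a(A)=\mathsf E_k^{\bar F,\bar G,B}[T_a(A)].
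$$

The function $m_a$ is nondecreasing, left-continuous and unbounded, with $m_a(0)=0$. We may therefore define

$$
A_a(d)=\max\{A\ge0:m_a(A)\le d\}.
$$

The CUSUM algorithm is

$$
\tau_{cs}(\mathbf d)=\inf\Big\{n:\ \max_{k\le n}\max_{B\in\mathcal B}\Big[\sum_{\theta\in B}\sum_{i=k}^n\bar Z_{\theta,i,k}-A_{k,B}(d_B)-2y|B|\Big]\ge0\Big\}.
$$

It uses lower thresholds for change points that are followed by less informative data. Let $\bar\Gamma$ be the series (4) with $e^{-A_a}$ in place of $h_a$.

### B. Robust Optimality up to a Constant

**Theorem IV.2.** *Suppose the classes are $\kappa$-separated and have LFLs. Then the following hold for every $\mathbf d$ and every $\alpha$.*

1. *$\mathrm{WADD}_B(\tau_{cs}(\mathbf d))\le d_B+C$ for all $B$, and $\inf_F\mathsf E^F_\infty[\tau_{cs}(\mathbf d)]\ge\bar\Gamma(\mathbf d)$.*
2. *If a rule satisfies $\mathrm{CADD}^{\bar F,\bar G,B}(\tau)\le d_B$ for all $B$, then $\mathsf E^{\bar F}_\infty[\tau]\le\bar\Gamma(\mathbf d+2C)$.*
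3. *If that rule also has $\mathsf E^{\bar F}_\infty[\tau]\ge1/\alpha$, then $\tau_{cs}(\mathbf d+2C)$ is feasible and has $\mathrm{WADD}_B\le d_B+3C$ for all $B$.*

*In particular,*

$$
\big|V_B(\alpha)-\inf\{d\ge0:\bar\Gamma_B(d)\ge1/\alpha\}\big|\le2C.\tag{8}
$$

*Proof.* See Appendix D. ∎

Part 3 replaces the optimality assumption of Theorem II.1 by a comparison with every rule. The constant depends only on $M$ and $\kappa$, and no upper bound on the information is needed.

**Remark IV.3.** Separation is not a hypothesis of Theorem II.1, but it follows from the sufficient conditions for optimality in [1, Theorem IV.3]. Consider a window of length $t+1$ that starts at $j\ge k$. Let $E$ be the event that the log-likelihood ratio accumulated over it, for change point $j$, exceeds $tI_B/2$, where $I_B>0$ is the information rate assumed there.

Those conditions give $\mathsf P_k^{\bar F,\bar G,B}(E^c)\to0$ uniformly in $j\ge k$. Also $\mathsf P^{\bar F}_\infty(E)\le e^{-tI_B/2}$. The affinity of the window is at most the sum of the square roots of these two probabilities. Hence, for some $w$, all windows of length $w$ have affinity at most $e^{-M}$. This gives (3) with $\kappa=1/w$.

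## V. On Optimality Uniformly over the Affected Subset

We now compare a single rule with the values $V_B(\alpha)$, each of which is computed with $B$ known.

**Theorem V.1.** *Suppose the classes are $\kappa$-separated and satisfy (6). There are rules $\tau_\alpha$ of the form $\tau_{rb}$ such that, as $\alpha\to0$,*

$$
\inf_F\mathsf E^F_\infty[\tau_\alpha]\ge\frac{1-o(1)}{\alpha}
$$

*and, for all $B\in\mathcal B$,*

$$
\mathrm{WADD}_B(\tau_\alpha)\le V_B(\alpha)+O(\log\log(1/\alpha))=(1+o(1))V_B(\alpha).
$$

*Proof.* Let $\gamma=1/\alpha$ and $L=\log\gamma$. Corollary III.4, applied to the collection $\{B\}$, gives $d_B=V_B(\alpha)+O(\log L)$ with $\Gamma_B(d_B)\ge\gamma$. Put

$$
r_B=(2+d_B)^p=O(L^p),\qquad H_{B,N}=\sum_{k\le N}h_{k,B}(d_B).
$$

Each term of $H_{B,N}$ is at least $e^{-r_B}$. Therefore, for every $N\ge0$,

$$
\gamma\le\Gamma_B(d_B)\le N+2e^{r_B-H_{B,N}}.
$$

Taking $N=0$ shows that $V_B(\alpha)\ge(1-o(1))L^{1/p}$, so $\log L=o(V_B(\alpha))$. Taking $N=\lfloor\gamma\rfloor-1$ shows that $H_{B,N}\le r_B+1$.

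Now increase every $d_B$ by $(4+(p+1)\log L)/\kappa$. By (14), this makes $\sum_BH_{B,N}=O(1/L)$. Hence $\Gamma\ge(1-o(1))\gamma$ at the new vector, and part 1 of Theorem III.3 applies. ∎

Neither the relaxation nor the $\log\log$ term can be removed. To show this, take two unit-variance Gaussian streams and $\mathcal B=\{\{1\},\{2\}\}$. The pre-change means are at most $0$, and the post-change means are at least $(2I_{\theta,n})^{1/2}$. With $N_0=0$ and $N_{j+1}=2^{N_j}$, set

$$
I_{2,n}=1,\qquad I_{1,n}=\begin{cases}1,&N_{j-1}<n\le N_j,\ j\text{ odd},\\3,&N_{j-1}<n\le N_j,\ j\text{ even}.\end{cases}\tag{9}
$$

These classes satisfy (a) and (c) of Theorem II.1 as well as (6), and they are $\frac14$-separated.

**Theorem V.2.** *In the model (9), let $\alpha=1/N_j$.*

1. *For all large even $j$, no feasible rule satisfies $\mathrm{WADD}_B(\tau)\le1.1\,V_B(\alpha)$ for both subsets $B$.*
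2. *As $j\to\infty$ through odd values, any rules with $\inf_F\mathsf E^F_\infty[\tau]\ge1/(2\alpha)$ satisfy*
$$
\max_B\big(\mathrm{WADD}_B(\tau)-V_B(\alpha)\big)\ge(1-o(1))\log\log(1/\alpha).
$$

*Proof.* See Appendix E. ∎

Thus LFLs and monotone likelihood ratios do not guarantee that any rule is asymptotically optimal for all subsets. The bounded cost of an unknown subset found in [6] does not extend to non-stationary data.

## VI. Examples

**Example 1** (No LFLs). Let the observations be Gaussian vectors with identity covariance. Their means lie in a compact convex set $\mathcal C_{\theta,n}$ before the change and in a compact convex set $\mathcal C'_{\theta,n,k}$ after it. Assume that the sets are uniformly bounded and that their distances are bounded away from zero.

Let $(\lambda^*,\mu^*)$ be a closest pair of means, and let $Z$ be its log-likelihood ratio. The projection inequalities

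$$
(\mu^*-\lambda^*)^\top(\lambda-\lambda^*)\le0\le(\mu^*-\lambda^*)^\top(\mu-\mu^*)
$$

give (7) with $I_{\theta,n,k}=\|\mu^*-\lambda^*\|^2/2$. They also give (2) with $\xi=Z/2$ and $\rho=e^{-I_{\theta,n,k}/4}$. So Corollary III.4, Lemma III.5 and Theorem V.1 apply.

LFLs need not exist here. Take $\mathcal C_{\theta,n}$ to be the unit disc and $\mathcal C'_{\theta,n,k}=\{2(\cos(n-k),\sin(n-k))\}$. A least favorable pre-change mean would have to be the projection of this point onto the disc for every $k\le n$, which is impossible for $n\ge2$.

**Example 2** (Randomly varying signal strength). Take one unit-variance Gaussian stream with pre-change means at most $0$ and post-change means at least $(2I_n)^{1/2}$. The sequence $(I_n)$ is known. It is a realization of i.i.d. variables that take each of two values $0<I_-<I_+$ with positive probability. For almost every realization,

$$
V(\alpha)\sim\frac{|\log\alpha|}{I^*},\qquad I^*=-\log\mathsf E[e^{-I_1}].\tag{10}
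$$

To prove this, let $Q_k=e^{-(I_k+\dots+I_{k+t-1})}$, which has mean $e^{-I^*t}$. By Lemma III.5 and inequality (18) of Appendix D, $e^{-A_k(t)}=Q_ke^{O(\sqrt t)}$. Fix a small $\epsilon>0$.

For $n=\lceil e^{(I^*-\epsilon)t}\rceil$, Markov's inequality and the Borel–Cantelli lemma give $\sum_{k\le n}Q_k\le e^{-\epsilon t/2}$ for all large $t$. Hence $\bar\Gamma(t)\ge n/2$.

For $n=\lceil e^{(I^*+\epsilon)t}\rceil$, the $Q_k$ with $k\le n$ and $k\equiv1\pmod t$ are independent. Their sum has mean at least $e^{\epsilon t}/t$ and variance at most its mean. By Chebyshev's inequality and the Borel–Cantelli lemma, it eventually exceeds half its mean. Hence $\bar\Gamma(t)\le n+\exp(-e^{\epsilon t/2}+O(t))$. Now (8) gives (10).

Compare this with CUSUM at a large constant threshold $A$, and let $t=\lceil2A/I_-\rceil$. After a change at any $k$, with probability at least $1/2$, we have $T_k(A)\le t$ and none of the first $t$ increments exceeds $\sqrt A$. A change of measure on disjoint blocks bounds the mean time to false alarm by $2te^{A+\sqrt A}$. Feasibility thus requires $A\ge(1-o(1))|\log\alpha|$.

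The sequence has arbitrarily long runs of $I_-$. Place the change at the start of such a run, after a past in which all log-likelihood ratios are negative. During the run, the rule is an i.i.d. CUSUM started from zero. Its Lorden delay is therefore at least $(1-o(1))|\log\alpha|/I_-$. The loss factor $I^*/I_-$ exceeds $1$ and can be arbitrarily large.

## VII. Conclusion

For separated classes, the series (4) describes which delays can be attained together in robust multi-stream detection. The description is accurate to an additive constant when LFLs exist or the pre-change law is known. For other classes with polynomial growth of information, it is accurate to a term logarithmic in the delay. It also shows that uniform optimality over subsets can fail, and it gives the sharp order of the cost under a relaxed constraint. We have not obtained exactly optimal rules, or an additive-constant result for arbitrary pre-change classes.

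## Appendix

### A. Two Auxiliary Lemmas

We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever reaches $x$ with probability at most $m/x$.

**Lemma A.1.** *Let $T$ be a test for $a$ of finite length, and let $x,Y\ge0$ be $\mathscr G_T$-measurable. Write $W=W^a$. Under every $\mathsf P_k^{F,G,B}$, we have $\mathsf E[\sup_t(-W_t)]\le1$ and*

$$
\mathsf E\big[\inf\{t\ge0:W_{T+t}\ge W_T+x\}\mid\mathscr G_T\big]\le\frac{x}{\kappa b}+\frac3\kappa,\tag{11}
$$

$$
\mathsf E\big[T[Y]\big]\le\mathsf E[T]+\frac{\mathsf E[Y]}{\kappa b}+\frac4\kappa.\tag{12}
$$

*Under every $\mathsf P^F_\infty$,*

$$
\mathsf P(T[Y]<\infty\mid\mathscr G_T)\le e^{-Y}\mathbf 1_{\{T<\infty\}},\qquad\mathsf P\Big(\sup_{i\ge t}W_i\ge z\Big)\le e^{1-z-\kappa t}.\tag{13}
$$

*Consequently, for $z\ge0$,*

$$
h_a\big(d+(4+z)/\kappa\big)\le e^{-zb}h_a(d),\tag{14}
$$

*and the same inequality holds for $h^F_a$ and $\tilde h_a$.*

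*Proof.* After the change, $e^{-W}$ is a supermartingale. Ville's inequality gives $\mathsf E[\sup_t(-W_t)]\le1$.

By (2), (3) and Markov's inequality, the infimum in (11) exceeds $t$ with conditional probability at most $\min\{1,e^{x+b-\kappa bt}\}$. The sum over $t\ge0$ is at most $1+(x+b+1)/(\kappa b)$, which proves (11). Taking $x=W_T^-+Y$ gives (12).

Without a change, $e^W$ is a supermartingale with $\mathsf E[e^{W_t}]\le e^{1-\kappa t}$. This gives (13).

Finally, (14) follows by taking $Y=zb$. It passes to $\tilde h_a$ because $1/\log(e/h)$ increases with $h$. ∎

**Lemma A.2.** *For each $a$, let $T'_a$ be a test of level at most $\beta_a/4$, with its randomization drawn at time $k$, such that $W^a_{T'_a}\ge yb$ whenever $T'_a<\infty$. Then $\tau=\min_a(k-1+T_a')$ satisfies, for all $F$ and $N$,*

$$
\mathsf P^F_\infty(\tau>N)\ge\exp\Big(-\sum_{k\le N}\sum_B\beta_{k,B}\Big).
$$

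*Proof.* Each $T'_a$ is at least $1$. Let $p_k(t)=\sum_B\mathsf P^F_\infty(T'_{k,B}=t)$. By (13) and (5),

$$
p_k(t)\le e^{1-\kappa t}\big((1+e^{-y})^M-1\big)\le\frac{\kappa^2}{16}e^{-\kappa t}.
$$

Put $s_n=\mathsf P^F_\infty(\tau>n)$, $q_n=1-s_n/s_{n-1}$ and $\lambda_n=-\log(1-q_n)$. The event $\{\tau\ge k\}$ is independent of each test started at $k$. A union bound gives

$$
q_n\le\sum_{k\le n}p_k(n-k+1)e^{\Lambda_{k,n}},\qquad\Lambda_{k,n}=\lambda_k+\dots+\lambda_{n-1}.
$$

Suppose $\lambda_j\le\kappa/2$ for all $j<n$. Then $q_n\le\frac{\kappa^2}{16}\sum_{t\ge1}e^{-\kappa t/2}\le\kappa/8$, and so $\lambda_n\le2q_n\le\kappa/2$. By induction, these bounds hold for all $n$.

Let $\Lambda=\sum_{n\le N}\lambda_n=-\log s_N$. Apply $e^x\le1+xe^x$ to $x=\Lambda_{k,n}$ and sum over $n\le N$. For fixed $t=n-k+1$, each $\lambda_j$ occurs in at most $t$ of the sums $\Lambda_{k,n}$. Therefore

$$
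\frac\Lambda2\le\sum_{n\le N}q_n\le\frac14\sum_{k\le N}\sum_B\beta_{k,B}+\frac{\kappa^2}{16}\Lambda\sum_{t\ge1}te^{-\kappa t/2}.
$$

The last series is at most $4/\kappa^2$, so the last term is at most $\Lambda/4$. The claim follows. ∎

### B. Proof of Theorem III.3

#### 1) Delay and false alarm analysis of the algorithm

We have $(\tau_{rb}-k+1)^+\le T_a[yb]$, and the right side is independent of $\mathscr F_{k-1}$. By (12), its post-change mean is at most $d_B+C$. By (13), its level is at most $2e^{-yb}h_a(d_B)\le h_a(d_B)/4$. Summing the bound of Lemma A.2 over $N\ge0$ proves part 1.

#### 2) Reduction of parts 2 and 3 to a survival bound

Set

$$
C_1=\frac{5+2\log(8/\kappa)}{\kappa},\qquad c=\frac\kappa{150},\qquad\pi_B=(2M)^{-|B|}.
$$

Then $\sum_B\pi_B\le e^{1/2}-1<1$. Define $\beta_a$ and $u_a$ as follows.

- For part 2, let $\beta_a=h_a(d_B+C_1)$ and $u_a=\tilde h_a(d_B+C_1)$.
- For part 3, let $\beta_a=u_a=h^F_a(d_B+C_1)$.

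In both cases put $\ell_a=\lceil\kappa^{-1}\log(2e/\beta_a)\rceil$. Then

$$
2e^{1-\kappa\ell_a}\le\beta_a\le2e^{2-\kappa\ell_a},\qquad 1\le\kappa\ell_a\le2.7\log(e/\beta_a).\tag{15}
$$

Write $s_N=\mathsf P^F_\infty(\tau>N)$. We will show that

$$
-\log s_N\ge J_N:=c\sum_{a:\ k+2\ell_a\le N}\pi_Bu_a\quad\text{for all }N.\tag{16}
$$

In part 3 this is for the given $F$, and in part 2 for a suitably chosen $F$.

We first deduce the theorem from (16). Let $K_N=c\sum_{a:k\le N}\pi_Bu_a$. From (5), $\kappa(C-C_1)\ge4+\log(900M/\kappa)$. By (14), replacing $C_1$ by $C$ multiplies $u_a$ by at most $c\pi_B/3$. Since $\mathsf E^F_\infty[\tau]=\sum_Ns_N$, it suffices to prove

$$
\sum_{N\ge0}e^{-J_N}\le\sum_{N\ge0}e^{-K_N/3}.\tag{17}
$$

We may assume $K_N\to\infty$, since otherwise the right side is infinite. If $k\le N$ and $k+2\ell_a>N+t$, then (15) gives $u_a\le2e^{2-\kappa(N+t-k)/2}$. Hence, for integers $t\ge0$,

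$$
K_N-J_{N+t}\le2e^2c(1+2/\kappa)e^{-\kappa t/2}\le e^{-\kappa t/2}.
$$

For $x>0$, let $n_J(x)$ and $n_K(x)$ be the first indices at which $J$ and $K$ reach $x$. The last display gives

$$
n_J(x)\le n_K(2x)+1+2\kappa^{-1}\log^+(1/x).
$$

The increments of $K$ are at most $c$, so $n_K(3x)-n_K(2x)\ge x/c-1$. Thus

$$
n_J(x)\le n_K(3x)-x/c+2+2\kappa^{-1}\log^+(1/x).
$$

Integrate against $e^{-x}dx$ on $(0,\infty)$. The functions $n_J(x)$ and $n_K(3x)$ give the two sides of (17). The remaining terms contribute at most $-1/c+2+2/\kappa<0$. This proves (17).

Both proofs of (16) use the following test $\sigma_a$, defined for a given $F$ when $s_{k-1}>0$. Draw an artificial past from $\mathsf P^F_\infty(\,\cdot\mid\tau\ge k)$. Draw artificial observations from $F$ for the streams outside $B$ from time $k$ on. Run $\tau$ on these data together with the actual observations in $B$ from time $k$ on, and set $\sigma_a=\tau-k+1$. After a change, the combined data have law $\mathsf P_k^{F,G,B}(\,\cdot\mid\tau\ge k)$. So $\sigma_a$ has length at most $d_B$.

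#### 3) Proof of (16) for a fixed pre-change law

The idea is to divide each false alarm among the candidate change points, in such a way that a true change point would receive a substantial share.

Fix $B$ and drop it from the notation. Fix $N$ with $s_N>0$, and let $\Lambda=-\log s_N$. On $\{k\le\tau<\infty\}$, define

$$
\zeta_k=\min_{0\le t\le\tau-k+1}e^{W^k_t}\le1,\qquad w_k=\frac{\zeta_k}{(1+\zeta_1+\dots+\zeta_k)^2}.
$$

Then $\sum_{k\le\tau}w_k\le\int_0^\infty(1+x)^{-2}dx=1$. Moreover,

$$
Y_k:=\log(1/w_k)\le\sup_t(-W^k_t)+2\log(2+R_k),\qquad R_k=\sum_{j<k}e^{W^j_{k-j}},
$$

and $R_k$ is $\mathscr F_{k-1}$-measurable.

Call $k\le N$ *regular* if $s_{j-1}/s_{k-1}\le e^{\kappa(k-j)/2}$ for all $1\le j<k$. The variable $W^j_{k-j}$ is independent of $\{\tau\ge j\}$, which contains $\{\tau\ge k\}$. So for regular $k$,

$$
\mathsf E^F_\infty[R_k\mid\tau\ge k]\le\sum_{j<k}e^{1-\kappa(k-j)}\frac{s_{j-1}}{s_{k-1}}\le\frac{2e}\kappa.
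$$

Compute $Y_k$ from the combined data that define $\sigma_k$. By Lemma A.1 and Jensen's inequality, its post-change mean is at most $1+2\log(8/\kappa)$ for every $G$. By (12), the test $\sigma_k[Y_k]$ has length at most $d_B+C_1$. It therefore stops with probability at least $\beta_k$ under $F$.

Split this probability according to whether $\sigma_k\le\ell_k$, and apply the two bounds in (13):

$$
\beta_k\le\frac{\mathsf E^F_\infty[w_k;\ k\le\tau<k+\ell_k]}{s_{k-1}}+e^{1-\kappa\ell_k}.
$$

The last term is at most $\beta_k/2$ by (15). Since $\sum_kw_k\le1$ and $s_n$ is nonincreasing,

$$
\Lambda\ge\sum_{n\le N}\frac{\mathsf P^F_\infty(\tau=n)}{s_{n-1}}\ge\sum_{k\le N}\frac{\mathsf E^F_\infty[w_k;\ k\le\tau\le N]}{s_{k-1}}\ge\frac12\sum_{\substack{k\text{ regular}\\k+2\ell_k\le N}}\beta_k.
$$

It remains to count the irregular indices. Take the largest irregular $k\le N$ and an index $j<k$ with $k-j<(2/\kappa)\log(s_{j-1}/s_{k-1})$. Repeat with the largest irregular index not exceeding $j$. The resulting intervals $(j,k]$ are disjoint and cover all irregular indices. Their total length is at most $2\Lambda/\kappa$.

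As $\beta_k\le1$, we obtain $\sum_{k+2\ell_k\le N}\beta_k\le4\Lambda/\kappa$. Multiplying by $\pi_B$ and summing over $B$ proves (16), and hence part 3.

#### 4) Proof of (16) for arbitrary pre-change classes

Now the worst pre-change law may differ from one $a$ to another. We assemble it on disjoint windows.

Give $a$ the window $[k,k+\ell_a-1]$. For $\ell=1,2,\dots$ in turn, select a maximal family of windows of length $\ell$ that are disjoint from one another and from those already selected.

Start with any $F\in\mathcal F$, and process the selected windows from left to right. At the window of $a$, if $s_{k-1}>0$, form $\sigma_a$ using the current $F$. By (12), $\sigma_a[0]$ has length at most $d_B+C_1$. Hence it stops with probability at least $3\beta_a/4$ under some $F'\in\mathcal F$. By (13) and (15),

$$
\mathsf P^{F'}_\infty(\sigma_a\le\ell_a)\ge\beta_a/4.
$$

Replace the densities of $F$ by those of $F'$ for the streams in $B$ on this window. The new law belongs to $\mathcal F$ and satisfies $s_{k+\ell_a-1}\le e^{-\beta_a/4}s_{k-1}$. Later replacements do not affect this inequality, and it is trivial when $s_{k-1}=0$.

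Each density is replaced at most once. The construction therefore defines an $F\in\mathcal F$ with

$$
-\log s_N\ge\frac14\sum_{a'}\beta_{a'},
$$

where the sum is over the selected windows that end by time $N$.

By maximality, each $a$ can be assigned to a selected $a'=(k',B')$ whose window meets that of $a$ and has length $\ell'\le\ell_a$. The window of $a'$ ends by time $k+2\ell_a$, and $\ell_a\ge\max\{|k-k'|,\ell'\}$. For fixed $a'$ and $B$, (15) gives

$$
\sum_{k:\ (k,B)\text{ assigned to }a'}\frac{\beta_a}{\ell_a}\le\frac{2e^2}{\ell'}\sum_{i\in\mathbb Z}e^{-\kappa\max\{|i|,\ell'\}}\le\frac{2e^{2-\kappa\ell'}}{\ell'}\Big(2\ell'+1+\frac2\kappa\Big)\le5e\beta_{a'}.
$$

Also $\beta_a/\ell_a\ge\kappa u_a/2.7$. Multiply by $\pi_B$ and sum over $B$ and $a'$. Since $4\cdot5e\cdot2.7<150$, this proves (16), and hence part 2. ∎

### C. Proof of Lemma III.5

Fix $a$ and write $\mathcal I=\mathcal I_a$. Its increments lie in $[I_-,M\sqrt v]$. Let $S_t$ be the sum of the variables $Z$ over $B$ and the first $t$ steps.

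Under any $G$, we have $\mu(t):=\mathsf E[S_t]\ge\mathcal I(t)$, and $S_t-\mu(t)$ is a martingale. Each increment of $S$ has second moment at most $M^2v$. Let $T$ be a stopping time of finite mean. Optional stopping and the Cauchy–Schwarz inequality give

$$
\mathsf E|S_T-\mu(T)|\le M\sqrt{v\,\mathsf E[T]}.
$$

If $T\ge1$, the same bound holds for $\mathsf E|S_T-S_{T-1}|$, because the square of the last increment is at most the sum of the squares of the increments up to $T$.

For an integer $t\ge1$, let $T$ be the first time $S$ reaches $\mathcal I(t)$, truncated at $N$. Then

$$
I_-(T-t)\le(\mathcal I(T)-\mathcal I(t))^+\le|\mu(T)-S_T|+|S_T-S_{T-1}|.
$$

So $I_-(\mathsf E[T]-t)\le2M\sqrt{v\,\mathsf E[T]}$. Letting $N\to\infty$, the untruncated test has length at most $t+O(\sqrt t)$. Its level is at most $e^{-\mathcal I(t)}$ by Ville's inequality. This proves the lower bound on $\log(1/h_a(d))$.

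Conversely, let $T$ have length at most $d$ and level at most $e^{-\mathcal I(t)}$. Under the densities $g^*$, we have $\mu=\mathcal I$. A change of measure to the densities $f^*$ gives

$$
\mathsf E[(\mathcal I(t)-S_T)^+]\le\mathsf E[e^{\mathcal I(t)-S_T}]\le1.
$$

Hence $I_-(t-d)\le\mathsf E[(\mathcal I(t)-\mathcal I(T))^+]\le1+M\sqrt{vd}$. Thus $t\le d+O(\sqrt d)$, which proves the upper bound. ∎

### D. Proof of Theorem IV.2

#### 1) Delay and false alarm analysis

By Definition IV.1, the increments of $S^a$ under any $G$ can be coupled to dominate those under $\bar G$. So $T_a(A)$ has length $m_a(A)$. Under every $F$, the process $e^{S^a}$ is a supermartingale, so the level of $T_a(A)$ is at most $e^{-A}$.

Take $A=A_a(d_B)$ and $T_a'=T_a(A+2yb)$. Since $T'_a\le T_a(A)[yb]$, inequality (12) bounds its length by $d_B+C$. The tests $T'_a$ satisfy Lemma A.2 with $\beta_a=e^{-A}$, and $\tau_{cs}=\min_a(k-1+T'_a)$. Part 1 follows as in Appendix B.

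#### 2) Converse

Let $T$ be a test with mean at most $d$ under $\bar G$, and write $\mathsf P^{\bar F}_\infty(T<\infty)=e^{-A}$. Under $\bar G$, a change of measure gives

$$
\mathsf E[(A-S^a_T)^+]\le\mathsf E[e^{A-S^a_T}]=1.
$$

Apply (11) to the singleton classes $\{\bar F\}$ and $\{\bar G\}$, with $x=(A-S^a_T)^+/2$. It gives $m_a(A)\le d+4/\kappa\le d+C$. Hence $\mathsf P^{\bar F}_\infty(T<\infty)\ge e^{-A_a(d+C)}$.

Part 3 of Theorem III.3, applied to the same singleton classes, now gives part 2. Part 3 follows from parts 1 and 2. So does (8), on taking $\mathcal B=\{B\}$. ∎

The argument also shows that

$$
e^{-A_a(d+C)}\le h_a(d)\le e^{-A_a(d)}.\tag{18}
$$

### E. Proof of Theorem V.2

We identify each subset with its stream. Lemma III.5 and (18) give

$$
A_{k,\theta}(d)=\sum_{n=k}^{k+\lfloor d\rfloor-1}I_{\theta,n}+O(\sqrt d).
$$

We also need the sharper estimate

$$
A_{k,\theta}(d)=d+O(1)\quad\text{if }I_{\theta,n}=1\text{ for }k\le n\le k+d^2.\tag{19}
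$$

For the i.i.d. Gaussian walk with $I=1$, Wald's identity and Lorden's bound on the mean overshoot [19] give $m(A)=A+O(1)$. The passage times of the two walks can be coupled to agree up to $d^2$. For $A\le2d$, both satisfy $\mathsf P(T>t)\le e^{d+1-t/4}$, so their means differ by $o(1)$. This proves (19).

Let $\gamma=N_j$ and $L=\log\gamma$. Then $N_{j-1}=O(L)$ and $N_{j+1}=2^\gamma$. By (19) and (8), $V_2=L+O(1)$. We call $e^{-A_{k,\theta}(d_\theta)}$ the *weight* of $k$ in stream $\theta$. Below, $c$ denotes positive constants.

#### 1) Even $j$

At $d_1=2L/3$, every weight in stream 1 is at most $\gamma^{-2/3+o(1)}$. All but $O(L)$ of those with $k\le\gamma$ equal $\gamma^{-2+o(1)}$. Therefore, for large $j$,

$$
\bar\Gamma_1(2L/3)\ge\big(1-\gamma^{-2/3+o(1)}\big)\big(\gamma+\gamma^{2/3-o(1)}\big)\ge\gamma.
$$

So $V_1\le2L/3+C$. By part 2 of Theorem IV.2, a feasible rule within a factor $1.1$ of both values would force $\bar\Gamma(3L/4,9L/8)\ge\gamma$.

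At these arguments, all weights in stream 2 are at least $c\gamma^{-9/8}$. The weights in stream 1 with $\gamma<k\le2\gamma$ are at least $c\gamma^{-3/4}$. Split the series into three ranges.

- The terms with $n<\gamma$ sum to at most $\gamma-c\gamma^{7/8}$.
- The terms with $\gamma\le n\le2\gamma$ sum to $O(\gamma^{3/4})$.
- The remaining terms sum to $O(\gamma^{9/8}e^{-c\gamma^{1/4}})$.

The total is less than $\gamma$ for large $j$, which is a contradiction.

#### 2) Odd $j$

Fix $\epsilon\in(0,1/3)$ and take $d_1=L-(1-\epsilon)\log L$. By (19), the weights in stream 1 with $k\le\gamma$ are $O(L^{1-\epsilon}/\gamma)$, apart from $O(L^2)$ weights of size at most $\gamma^{-1+o(1)}$. Those with $\gamma<k\le\gamma^2$ equal $\gamma^{-3+o(1)}$. Hence

$$
\bar\Gamma_1(d_1)\ge\gamma^2e^{-O(L^{1-\epsilon})}\ge\gamma,
$$

and $V_1\le L-(1-\epsilon)\log L+C$.

Suppose a rule has delays at most $V_\theta+(1-3\epsilon)\log L$ for both streams. For large $j$, Theorem IV.2 bounds $\mathsf E^{\bar F}_\infty[\tau]$ by $\bar\Gamma(L-\epsilon\log L,\ L+\log L)$.

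At these arguments, the weights in stream 1 with $N_{j-1}<k\le\gamma/2$ are at least $cL^\epsilon/\gamma$. All weights in stream 2 are at least $c/(\gamma L)$. Splitting the series at $N_{j-1}$ and $\gamma/2$ gives

$$
\mathsf E^{\bar F}_\infty[\tau]\le O(L)+O(\gamma L^{-\epsilon})+O(\gamma Le^{-cL^\epsilon})=o(\gamma).
$$

This contradicts $\mathsf E^{\bar F}_\infty[\tau]\ge\gamma/2$. Since $\epsilon$ is arbitrary, part 2 follows. ∎
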